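# Coding Across Contents and the Price of Path-Wise Discovery in Information-Centric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under path-wise discovery, a request follows a route fixed in advance and can use only the caches on that route. We compare this with the best uncoded scheme that chooses placement and routes jointly. The setting is an undirected network with $n$ nodes, one server, divisible contents and an arbitrary stationary demand. The fixed routes may make detours but may not depend on the demand, while the cache contents may.

On every such network, enlarging the caches by a factor $1+\varepsilon\le2$ and filling the extra space with XORs of different contents limits the loss in throughput, or in latency, to a factor $O(\varepsilon^{-1}\log^2n)$. For $\varepsilon\ge n^{-1/2}$ this is optimal in the worst case up to logarithmic factors. On the square grid the latency loss is $\Theta(\sqrt{\varepsilon^{-1}\log n})$ for $n^{-1/5}\le\varepsilon\le c_0\log n$, where $c_0>0$ is a constant. Mixing contents is essential: if each content is coded separately and the caches are enlarged by a constant factor $b$, the grid loses $\Theta(n^{1/(4\lfloor b\rfloor)})$ in latency and $\Theta(n^{1/(4\lfloor b\rfloor-2)})$ in throughput. Finally, with caches $O(\log n)$ times larger, fixed routes and LRU lists come within $O(\log n)$ of the throughput of any scheme, on every request sequence.

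## I. Introduction

An information-centric network (ICN) can answer a request from any node that holds the named data [2]. Its designer must decide whether the routing should follow the copies. Routing to a nearby copy makes full use of the caches, but the routes then change whenever the placement does. In the alternative, *path-wise discovery*, a request travels to the server on a fixed route and uses whatever it meets.

Azimdoost, Westphal and Sadjadpour [1] compared the two options on a grid whose caches hold a content independently and with a common probability. When that probability is constant they obtain the same scaling for both, and they suggest that routing can ignore the cached copies. Their model excludes the case in which this is most doubtful. If different places want different contents, a good placement follows the geography of the demand, which fixed routes cannot know.

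We study that case through three questions.

1. Can one set of routes be nearly optimal for all demands, on any topology, with almost no extra memory?
2. What is the exact trade-off between memory and performance on the grid, and how does it depend on the way data is stored?
3. Can a simple replacement rule be nearly optimal on fixed routes without knowing the demand?

Theorem 1 answers the first question positively for undirected networks with one server and divisible contents. Any static placement can be left as it is and supplemented with an $\varepsilon$ fraction of parities. A request then rebuilds a nearby copy from the nodes on its route, even when the route misses the node holding that copy.

Theorems 2 and 3 answer the second question. For fixed $0<\varepsilon<1$ and caches $1+\varepsilon$ times larger, the best fixed routes lose the following factors on the grid.

| Storage | Latency | Throughput |
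|---|---|---|
| Uncoded, or each content coded separately | $\Theta(n^{1/4})$ | $\Theta(n^{1/2})$ |
| Coded across contents | $\Theta(\sqrt{\log n})$ | $O(\log^{3/2}n)$ |

Coding thus gives a polynomial gain, although the links are undirected and every request is served on its own. These three theorems are information-theoretic. The placement is static, the nodes know it when they form responses, and the coded schemes cut contents into superpolynomially many pieces.

Theorem 4 answers the third question, at the cost of $O(\log n)$ times more memory. It needs neither coding nor knowledge of other caches.

Section II reviews earlier work and Section III defines the model. Section IV contains the theorems and their proofs, Section V gives two examples, and Section VI lists open problems.

## II. Related Work

Scaling laws for cache networks usually let the routing depend on the placement [3], [4]. Ioannidis and Yeh optimize caching on given routes [5]. They also show that routing to the nearest server can be arbitrarily worse than joint optimization [6], and link capacities are added to their model in [7]. The remedy in [6], [7] is to adapt the routes to the demand. Our routes are chosen once for all demands.

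Meeting at prearranged nodes is the subject of distributed match-making [8]. Hierarchies of meeting points underlie the directories of Awerbuch and Peleg [9] and of Plaxton, Rajaraman and Richa [10], and our routes borrow this structure. A directory redirects a request after finding a pointer, which path-wise discovery cannot do.

Online caching with limited memory has been studied for total communication cost on general networks [11] and on ultrametrics [12]. The hierarchical LRU algorithm of [12] uses a memory factor proportional to the depth of the hierarchy, and is the closest precursor of Theorem 4. For congestion, [13] treats limited memory on particular topologies and [14] treats unlimited memory on general ones. Theorem 4 handles congestion, limited memory and general topologies together, on fixed routes. We use the tree embeddings of [16], Räcke's duality argument [15], and the phase analysis of Sleator and Tarjan [22].

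Network coding for ICNs is advocated in [17]. Kiskani and Sadjadpour [18] store random XORs of contents and combine them along a path, in a homogeneous random network. Our parities adapt the pattern that Maddah-Ali and Niesen [19] use for multicast transmissions. Here the XORs are stored, and their purpose is to make the nodes that are read independent of where the data lies.

Our lower bound for codes extends to many scales the principle that local recovery requires redundancy [20]. Erasing squares of a grid is also the method of [21]. We know of no earlier bounds on what coded storage can achieve on demand-independent routes, relative to jointly optimal caching and routing.

## III. Preliminaries

### A. Network Model

A network is a connected undirected graph $(V,E)$ with $n\ge2$ nodes. Link $e$ has length $\ell_e>0$ and capacity $c_e>0$. One node $s$, the server, holds all contents and issues no requests. Every other node $v$ has an integer cache size $M_v\ge0$. We write $M(S)$ for the total cache size of a set $S$, $\partial S$ for the links leaving it, and $y(\partial S)=\sum_{e\in\partial S}y_e$.

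There are at least $M(V\setminus\{s\})$ contents. They are independent uniform strings of a common length, which is our unit of size and of entropy. They are long enough to be cut in any proportions, and we ignore rounding. Logarithms have base 2.

A *demand* gives a request rate for each node and content. Serving it puts a load $x_e$ on each link. Define
$$\mathrm{lat}(x)=\langle\ell,x\rangle,\qquad \mathrm{cong}(x)=\max_e x_e/c_e .$$
Up to division by the total request rate, $\mathrm{lat}$ is the mean distance travelled per requested bit, as in [1]. The throughput is $1/\mathrm{cong}$, the largest factor by which the demand can be scaled.

The *grid* has $n=N^2$ nodes, with $N$ a power of two, and a common cache size $M\ge1$. The server is an additional node linked to one of them. All lengths and capacities are 1. For $d$ a power of two, the *$d$-squares* are the aligned $d\times d$ squares that partition the grid. "Within $r$" refers to the maximum norm.

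### B. Content Discovery

*1) Unrestricted discovery.* A *reference scheme* cuts each content into finitely many parts and stores parts of total size at most $M_v$ at each node $v$. For every requester and part it chooses a *source* holding that part, and a path from it. The source may be the server. All choices may depend on the demand. This includes optimal placement with nearest-copy routing.

*2) Path-wise discovery.* A *route table* gives, for each node $v$ and content $f$, a finite list of walks from $v$ to $s$, with positive weights summing to 1. Walks may repeat nodes. The weight is the share of the content to be fetched along the walk.

A *path-wise scheme with memory factor $b$* stores at each node $v$ a function $Z_v$ of the contents, of size at most $bM_v$. When $v$ requests $f$, a response travels backward along each listed walk, under three rules.

- The message on a hop is a function of the sender's storage and of the preceding message of the same response.
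- Its size does not depend on the data and is at most the weight of the walk. It may be zero.
- The requester recovers $f$ from the responses and $Z_v$.

The usual rule, in which the first node holding a piece returns it, is a special case. A scheme is *separate* if every $Z_v$ is a concatenation of strings that each depend on one content. This covers replication and every code applied within a content.

### C. The Price of Path-Wise Discovery

The *latency price* $\Pi_{\rm lat}(b)$ is the infimum of the numbers $\alpha$ for which some route table has the following property. For every demand and every reference scheme, some path-wise scheme with memory factor $b$ has at most $\alpha$ times the latency of the reference scheme.

The *throughput price* $\Pi_{\rm thr}(b)$ is defined in the same way with congestion. The two prices may be attained by different tables. A superscript "sep" restricts the path-wise schemes to separate ones.

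In our constructions each content is cut into pieces indexed by a *type* $\omega$ from a finite probability space. The piece of type $\omega$ has size $\Pr(\omega)$ and is requested on one walk of that weight. We pad the reference caches with zeros until they are full, and cut every part and all padding in these same proportions. The type of a bit is then independent of where the reference scheme stores it and from where it is fetched.

## IV. Theorem Statements and Proofs

**Theorem 1.** *For every network and $0<\varepsilon\le1$,*
$$\Pi_{\rm lat}(1+\varepsilon),\ \Pi_{\rm thr}(1+\varepsilon)=O\!\left(\frac{\log^2n}{\varepsilon}\right).$$
*For all large $n$ and $n^{-1/2}\le\varepsilon\le1$, there is a tree network with at most $n$ nodes on which both prices are*
$$\Omega\!\left(\frac{\log n}{\varepsilon\log(\varepsilon^{-1}\log n)}\right).$$

Lemmas 1 and 2 give the upper bound, and Lemmas 3 and 4 give the lower bound. The first lemma lets a stored bit be read from places that depend only on its type.

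**Lemma 1.** *Let stored data of total size $\Phi$ be arranged in $L$ columns of $m$ slots each. All slots have equal size, and each lies at one node and holds the types in their proportions. Suppose the type specifies a host node $p$ and a vector $w\in\mathbb Z_m^L$ naming one slot in each column, with $w$ uniform and independent of $p$. Then parities of size $\Pr(p)\Phi/L$ can be stored at each host $p$ so that every bit with values $(p,w)$ is the XOR of one bit at $p$ and $L-1$ bits in slots named by $w$.*

*Proof.* Let $F_{i,a}[p,w]$ be the data with values $(p,w)$ in slot $a$ of column $i$. Its size is $\Pr(p)\Phi/(Lm^{L+1})$. For each $z\in\mathbb Z_m^L$ and $g\in\mathbb Z_m$, store at $p$ the bitwise sum
$$\bigoplus_{i=1}^{L}F_{i,z_i}[p,\;z+g\mathbf e_i],\tag{1}$$
where $\mathbf e_i$ is the $i$th unit vector. These $m^{L+1}$ sums have the stated total size.

Given $F_{i,a}[p,w]$, let $z$ be $w$ with coordinate $i$ replaced by $a$, and let $g=w_i-a$. The given block is then term $i$ of (1). Every other term $j$ lies in slot $z_j=w_j$ of column $j$. ∎

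A *hierarchy* for positive link lengths $\ell'$ is a rooted tree of distinct node sets, called clusters. Its root is $V$, its leaves are the singletons, and the children of a cluster partition it. We write $S^+$ for the parent of $S$. Each cluster has a label $\Delta(S)$ that is at least its diameter in the shortest-path metric $d_{\ell'}$, and $\Delta(S)\le\Delta(S^+)/2$.

We use the following theorem of Fakcharoenphol, Rao and Talwar [16]. For every $\ell'$ there is a finitely supported random hierarchy in which, for all $u\ne v$, the smallest cluster containing $u$ and $v$ has expected label at most $C\log n\cdot d_{\ell'}(u,v)$. Here $C$ is an absolute constant. The next lemma is Räcke's argument [15] in the form we need.

**Lemma 2.** *Suppose that for every $\ell'$ and every hierarchy for $\ell'$, we are given vectors $a_S\in\mathbb R_{\ge0}^E$, one for each cluster $S\not\ni s$, with $\langle\ell',a_S\rangle\le K\Delta(S^+)$. Associate with them the linear map*
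$$y\mapsto\sum_{S\not\ni s}y(\partial S)\,a_S.\tag{2}$$
*Then some finite convex combination $\Gamma$ of these maps satisfies $\mathrm{lat}(\Gamma y)\le O(K\log n)\,\mathrm{lat}(y)$ for all $y\ge0$. Another satisfies the same bound for $\mathrm{cong}$.*

*Proof.* For a link $e$, the clusters $S$ with $e\in\partial S$ form two chains. Hence their values $\Delta(S^+)$ sum to at most four times the label of the smallest cluster containing both ends of $e$. Put $\beta=4CK\log n$. Averaging (2) over the random hierarchy for $\ell'$ gives a map $\Gamma$ with
$$\langle\ell',\Gamma y\rangle\le\beta\langle\ell',y\rangle\qquad(y\ge0).\tag{3}$$
Taking $\ell'=\ell$ proves the first claim.

For the second, it suffices by monotonicity to find $\Gamma$ with $\Gamma c\le2\beta c$. Suppose there is none. Separate the convex set of vectors $((\Gamma c)_e/c_e)_e$ from the set of vectors with all entries below $2\beta$. This gives a probability vector $\pi$ with $\sum_e\pi_e(\Gamma c)_e/c_e\ge2\beta$ for every $\Gamma$. Set $\ell'_e=(\pi_e+\frac1{2|E|})/c_e$. Then $\langle\ell',c\rangle=3/2$, and (3) with $y=c$ gives a contradiction. ∎

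A convex combination is realized by making the hierarchy part of the type. Each hierarchy handles its share of every content in the same share of every cache.

For the lower bounds we use *planted demands*. Assume that all lengths are at least 1, that the nodes of a set $Y$ have cache size $M\ge1$, and that no other node has a cache. An *assignment* distributes $M|Y|$ contents among the nodes of $Y$, with $M$ to each. The node receiving a content is its *home*. The reference scheme stores every content at its home and serves it from there.

A *test* $\tau$ consists of a partition of $Y$ and a length $t$. Under the test, a content with home $u$ is requested by the nodes of the block containing $u$, at equal rates with total $1/t$. Let $\gamma_\tau(f)$ be the latency that these requests for $f$ incur in a given path-wise scheme. The *home test*, with index 0, has singleton blocks and $t=1$. A planted demand is a sum of tests, with the rates of the home test multiplied by some $\Lambda\ge1$.

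Choose $v$ uniformly in the block of $u$, and choose one of the walks for $(v,f)$ according to the weights. Its *prefix* consists of the positions reached after a length less than $t$. Let $X_\tau(f,u)$ be the set of nodes of $Y\cup\{s\}$ on the prefix. The law of this set is determined by the route table and depends on $u$ only through its block.

**Lemma 3.** *If $f$ has home $u$ and $U\subseteq Y$, then, with $Z_U=(Z_v)_{v\in U}$,*
$$H(f\mid Z_U)\le\gamma_\tau(f)+\Pr\big(X_\tau(f,u)\not\subseteq U\big).\tag{4}$$

*Proof.* Fix the requester $v$, and call a walk good if all nodes of $Y\cup\{s\}$ on its prefix lie in $U$. A good walk continues past its prefix, since $s\notin U$. The hops leaving the positions of the prefix therefore have total length at least $t$. One of them carries a message of size at most $1/t$ times the length-weighted cost of the response on this walk. That message and $Z_U$ determine what the walk delivers to $v$.

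Reveal this message for every good walk. For every other walk, reveal the message delivered to $v$, whose size is at most the weight of the walk. If $v\in U$, the revealed messages and $Z_U$ determine $f$. If $v\notin U$, no walk is good, and we use $H(f)=1$. In both cases $H(f\mid Z_U)$ is at most the cost of the request divided by $t$, plus the weight of the walks that are not good. Average over $v$. ∎

The next lemma shows that the redundancy needed at different scales adds up, whatever code is used.

**Lemma 4.** *Let $\mathcal A_1,\dots,\mathcal A_h$ be partitions of $Y$. Assume that each block is strictly contained in a block of the next level, and that the blocks of level $h$ are proper subsets of $Y$. Write $A_i(u)$ for the level-$i$ block of $u$.*

*Let $0<q\le1$, and consider a planted demand with $\Lambda=1/q$. Give each level an inner and an outer test from this demand, using the home test at most once and every other test at most twice. Let $J_i$ count the blocks of levels $\ge i$ that meet $X_{\rm out}$ and do not contain $u$. Put*
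$$g_i(f,u)=\Pr\big(X_{\rm in}\not\subseteq A_i(u)\big)+\Pr\big(X_{\rm out}\text{ meets }A_i(u)\cup\{s\}\big)+2q\,\mathbb E J_i .$$
*Suppose the mean of $g_i(f,u)$ over $u\in Y$ is at most $1/2$ for all $i$ and $f$, and that $\varepsilon\le qh/4$. Then for some assignment, every path-wise scheme with memory factor $1+\varepsilon$ has latency at least $h/8$ per content.*

*Proof.* Under a uniformly random assignment each content has a uniform home. We can therefore fix an assignment for which $\sum_i g_i$, averaged over the contents, is at most $h/2$.

Mark each block independently with probability $q$. For a marked block $A$ of level $i$, let $A^*$ be the smallest marked block strictly containing it, or $Y$ if there is none. Obtain $U(A)$ from $A^*$ by removing all marked blocks of levels $\ge i$ that lie strictly inside $A^*$.

Let $B$ be a marked block or $Y$. List first the nodes of $B$ that lie in no marked block strictly inside $B$. Then list the maximal marked blocks strictly inside $B$, by increasing level. Each such block $A$ comes after all of $U(A)$, so the chain rule gives
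$$H(Z_B)\le\sum_{\text{listed nodes }v}H(Z_v)+\sum_{\text{listed blocks }A}\big(H(Z_A)-I(Z_A;Z_{U(A)})\big).$$
When we sum over $B$, the entropies of the marked blocks cancel, leaving
$$\sum_{A\text{ marked}}I(Z_A;Z_{U(A)})\le\sum_{v\in Y}H(Z_v)-H(Z_Y).\tag{5}$$
By (4) for the home test, $H(Z_Y)\ge\sum_f(1-\gamma_0(f))$. The right side of (5) is thus at most $M|Y|(\varepsilon+\bar\gamma_0)$, where a bar denotes the average over contents.

Any random variables satisfy $I(P;Q)\ge H(F)-H(F\mid P)-H(F\mid Q)$. Taking for $F$ the contents with home in $A$, we get
$$I(Z_A;Z_{U(A)})\ge\sum_{f\text{ with home in }A}\big(1-H(f\mid Z_A)-H(f\mid Z_{U(A)})\big).$$
Bound the first conditional entropy by (4) for the inner test, and the second by (4) for the outer test.

Condition on $A=A_i(u)$ being marked, and suppose that $X_{\rm out}$ avoids $A\cup\{s\}$. It can then fail to lie in $U(A)$ in only two ways.

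- It meets a marked block of level $\ge i$ that does not contain $u$. This has probability at most $qJ_i$.
- It leaves a marked block $A_j(u)$ with $j>i$. Leaving $A_j(u)$ means meeting another block of level $j$, so this also has probability at most $qJ_i$.

Taking expectations in (5) now gives
$$\varepsilon+\bar\gamma_0\ge q\Big(\frac h2-\sum_{i=1}^h\big(\bar\gamma_{{\rm in}(i)}+\bar\gamma_{{\rm out}(i)}\big)\Big).$$
The latency per content is $\gamma=\bar\gamma_0/q+\sum_{\tau\ne0}\bar\gamma_\tau$. Hence $\varepsilon/q\ge h/2-2\gamma$, and so $\gamma\ge h/8$. ∎

*Proof of Theorem 1, upper bound.* Fix a hierarchy, and let $L=\lceil\varepsilon^{-1}\log n\rceil$. The *rank* of a cluster $S\not\ni s$ is $\lfloor\log|S|\rfloor$. Two disjoint subclusters of $S$ cannot both have its rank, so those that do form a chain $S=S_0\supset S_1\supset\cdots$.

The *core* of a cluster is the cluster minus its child of equal rank, if it has one. The cores along the chain of $S$ partition $S$. Each node lies in at most one core of each rank.

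Keep the reference placement, and apply Lemma 1 to every core $G$ of positive rank with $M(G)>0$. To do so, cut each of its $M(G)$ units of storage into $L$ slots, one per column, and choose the host in proportion to cache size. This adds $M_v/L$ at each $v\in G$, and at most $\varepsilon M_v$ over all ranks. The host and the nodes of the named slots are the *probes* of $G$. There are at most $L+1$ of them, and they depend only on the type.

Fix an anchor node in each cluster. The *leg* of a cluster $S\not\ni s$ starts at its anchor and moves along shortest paths.

- If $s\in S^+$, the leg goes to $s$.
- Otherwise it visits the probes of the cores along the chain of $S^+$, in the order of the chain, and ends at the anchor of $S^+$.

The labels at least halve along the chain, so the leg has length at most $(2L+4)\Delta(S^+)$. The walk of $v$ concatenates the legs of the clusters that contain $v$ but not $s$, in increasing order. It does not depend on the reference scheme.

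Consider a bit that $v$ obtains from source $u$ in the reference scheme. If $u=v$, nothing is sent. Otherwise let $T$ be the smallest cluster containing $u$ and $v$. If $s\in T$, the server sends the bit. If $s\notin T$, the leg ending at the anchor of $T$ visits the probes of a core containing $u$. The response forms the XOR of Lemma 1 as it passes them, which takes one bit per hop.

In either case the bit uses the leg of $S$ only if $v\in S$ and $u\notin S$. If $y$ is the reference load, such bits have total rate at most $y(\partial S)$. Let $a_S$ record how often the leg traverses each link, averaged over types. Types are independent of sources, so the load is bounded by (2). Lemma 2 with $K=2L+4$ completes the proof. ∎

*Proof of Theorem 1, lower bound.* Put
$$h=\left\lfloor\frac{\log(n/2)}{\log(\varepsilon^{-1}\log n)}\right\rfloor,\qquad B=\left\lfloor\frac h{8\varepsilon}\right\rfloor .$$
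For large $n$ we have $h\ge1$, $B\ge8$ and $2B^h\le n$.

Take the complete $B$-ary tree of height $h$, with unit caches at its leaves $Y$ and no others. Links between heights $j-1$ and $j$ have length $B^{j-1}$. The server is joined to the root by a link of length $B^h$.

For $1\le j\le h$, test $j$ groups the leaves by their ancestor of height $j$ and has $t=B^j/8$. Let $\mathcal A_j$ group the leaves by their ancestor of height $j-1$. Its inner test is $j-1$ and its outer test is $j$.

A prefix in test $j$ stays inside its subtree of height $j$, and it meets at most $B/8+1\le B/4$ of the $B$ child subtrees. With $q=1/(2B)$, the three terms of $g_j$ therefore have means at most $0$, $1/4$ and $1/4$. Also $\varepsilon\le qh/4$. For any route table, Lemma 4 gives latency at least $h/8$ per content.

Leaves in one block of test $j$ are at distance at most $4B^{j-1}$. The reference latency is therefore at most $32h/B$ per content, and $\Pi_{\rm lat}\ge B/256$.

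The reference load $y$ does not depend on the assignment. Give each tree link capacity $y_e$, and give the server link capacity $\langle\ell,y\rangle/B^h$. The reference congestion is then 1, while
$$\mathrm{cong}(x)\ge\frac{\langle\ell,x\rangle}{\langle\ell,c\rangle}=\frac{\mathrm{lat}(x)}{2\,\mathrm{lat}(y)}\ge\frac B{512}.\qquad∎$$

On the grid, the latency price can be determined up to a constant factor.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that on the grid, for large $n$ and $n^{-1/5}\le\varepsilon\le c_0\log n$,*
$$\Pi_{\rm lat}(1+\varepsilon)=\Theta\!\left(\sqrt{\frac{\log n}{\varepsilon}}\right).$$
*In the same range, $\Pi_{\rm thr}(1+\varepsilon)$ is $\Omega(\sqrt{\varepsilon^{-1}\log n})$ and $O(\sqrt{\varepsilon^{-1}\log n}\,\log n)$.*

The upper bounds here and in Theorem 3 use one family of routes. The type chooses a uniform node, the *leader*, independently in every square of every size. For $d=1,2,4,\dots$, fix a power of two $\sigma=\sigma(d)\le N$, and put $\rho(d)=d/\sigma+\sigma/d$.

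The walk of $v$ proceeds in stages $d=1,2,4,\dots$. Stage $d$ concerns the region formed by the $d$-square of $v$ and its at most eight neighbours. It first visits, in snake order, the leaders of the $\sigma$-squares that meet this region. It then visits the leaders of the region's $d$-squares, ending with the square of $v$. Each move follows a row and then a column. After its last stage the walk goes to the server.

**Lemma 5.** *Let $D\le N$ be a power of two. Suppose the reference placement is kept. Suppose also that for each $d\le D$, every bit it stores within $d$ of $v$ is an XOR of bits stored at nodes that the walk of its type visits in stage $d$. Then, for a suitable choice of last stages, the latency is $O(\max_{d\le D}\rho(d)+N/D)$ times the reference latency. If $D=N$ and all stages are used, the congestion is $O(\sum_d\rho(d))$ times the reference congestion.*

*Proof.* Stage $d$ has length $O(d+\sigma+d^2/\sigma)=O(\rho(d)d)$. Write $\rho=\max_{d\le D}\rho(d)$.

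For latency, let $r_v\le2N$ be the number of hops from $v$ to $s$, and end with the first stage that has $d\ge\min(D,r_v)$. The whole walk has length $O((\rho+N/D)\min(D,r_v))$. A bit whose reference source is at least $\min(D,r_v)$ hops away can therefore be fetched from the server. Any other nonlocal bit has a cache as its source, say $r$ hops away. It is recovered in the first stage with $d\ge r$, after $O(\rho r)$ hops.

For congestion, scale the reference congestion to 1. Recover each cached bit in the first stage whose $d$ reaches its source. The final paths to the server carry only the bits that the reference scheme takes from the server, at total rate at most 1.

A bit carried in stage $d$ has its source outside the requester's $\max(1,d/2)$-square, and $O(d)$ links leave that square. Each $d$-square therefore generates traffic at rate $O(d)$ in stage $d$.

Fix a link $e$. Only $O((1+\sigma/d)^2)$ of the $d$-squares are close enough to use it in stage $d$. For each requester, only $O(1)$ moves of the stage can reach $e$, because a snake move stays inside two adjacent squares. A move uses $e$ only if one of its two ends lies on the row or column containing $e$. We count the two kinds of ends separately.

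- The leader of a $\sigma$-square lies on that line with probability at most $1/\sigma$. Such ends contribute load $O((1+\sigma/d)^2d/\sigma)$.
- Every other end is the leader of a square of side at least $d/2$ near the requester. It lies on the line with probability $O(1/d)$, and this is possible for only $O(1+\sigma/d)$ of the requesting squares. Such ends contribute $O(1+\sigma/d)$.

Both contributions are $O(\rho(d))$. ∎

The lower bounds use the following tests. Let $R\le N$ be a power of two, and let $\delta\ge1/R$. Test $\tau_d$ has the $d$-squares as its blocks and $t=\delta Rd$. We need two facts.

**(G1)** With row-then-column paths, $\tau_d$ costs the reference scheme latency at most $2/(\delta R)$ per content and load at most $M/(\delta R)$ per link. Indeed, the paths have length at most $2d$, each ordered pair in a square has rate $M/(td^2)$, and at most $d^3$ pairs use a link.

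**(G2)** The prefix stays within $2t$ of the home. If $d\le N/R$, it can contain $s$ for at most $(4\delta N+1)^2\le25\delta^2n$ homes.

*Proof of Theorem 2.* For the upper bounds, let $R$ be the least power of two with $R^2\ge\varepsilon^{-1}\log N$. Take $D=N$ and $\sigma(d)=\max(1,d/R)$, so that $\rho(d)\le2R$.

For $d\le R$, stage $d$ visits every node of its region. For $d>R$, apply Lemma 1 to each $d$-square. The columns are its $R^2$ subsquares of side $d/R$, and the slots are their nodes. The named slots are the leaders of these subsquares, and the host is the leader of the $d$-square. Each scale adds $M/R^2$ per node, for a total of at most $\varepsilon M$. Lemma 5 gives $O(R)$ for latency and $O(R\log n)$ for congestion.

For the lower bounds, let $\delta=2^{-9}$, and let $R$ be the largest power of two with $R^2\le\log N/(16\varepsilon)$. For small $c_0$ and large $n$, the range of $\varepsilon$ gives $1/\delta\le R\le N^{1/4}$.

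Use the home test and the tests $\tau_d$ with $d\le N/R$. In Lemma 4 take $q=R^{-2}$, and take as levels the partitions into $a$-squares for $a=R,2R,\dots,N/R^2$. There are $h\ge\frac14\log N$ levels, so $\varepsilon\le qh/4$. The inner test of side $a$ is $\tau_{a/R}$, and its outer test is $\tau_{aR}$.

We bound the three terms of $g_i$ for a uniform home $u$. A walk of at most $t$ steps meets at most $4\lceil t/a'\rceil$ of the $a'$-squares, as one sees by cutting it into stretches of $a'$ steps.

1. The inner prefix stays within $2\delta a$ of $u$. It leaves the $a$-square of $u$, or contains $s$, with probability at most $8\delta+25\delta^2$.
2. The outer test has $t=\delta R^2a$. Its prefix meets at most $8\delta R^2$ of the $R^2$ squares of side $a$ in its block. Given the block, the prefix is independent of $u$. The second term is thus at most $8\delta+25\delta^2$.
3. Consider a side $a'\ge a$. If $a'\le t$, the outer prefix meets at most $8t/a'$ squares of that side. If $a'>t$, it meets at most four, and it leaves the $a'$-square of $u$ for another square with probability at most $8t/a'$. Summing over $a'$ gives $\mathbb EJ_i\le64t/a$, so the third term is at most $128\delta$.

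The total is below $1/2$. By Lemma 4 the latency is at least $h/8$ per content, whereas by (G1) the reference latency is at most $2\log N/(\delta R)$ per content. The ratio is $\Omega(R)$.

There are $Mn$ contents and at most $3n$ links, so some link has load at least $Mh/24$. The reference congestion is at most $M\log N/(\delta R)$. This ratio is also $\Omega(R)$. ∎

Without coding across contents the prices are polynomial. Their exponents change only when the memory factor passes an integer.

**Theorem 3.** *Fix $b\ge1$ and let $k=\lfloor b\rfloor$. On the grid, as $n\to\infty$,*
$$\Pi^{\rm sep}_{\rm lat}(b)=\Theta\big(n^{1/(4k)}\big),\qquad \Pi^{\rm sep}_{\rm thr}(b)=\Theta\big(n^{1/(4k-2)}\big),$$
*with constants depending on $b$. The upper bounds need no coding. There is also an absolute constant $c_1>0$ such that, for all integers $b$ and all $n$, $\Pi^{\rm sep}_{\rm thr}(b)\ge c_1b^{-2}n^{1/(4b-2)}$ whenever this quantity is at least 1.*

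*Proof.* For the upper bounds, let $R\ge2$ be a power of two, and put $\sigma_j=\min(R^{2j},N)$. Keep the reference placement. For $j=1,\dots,k-1$, copy each bit stored at $u$ to the leader, for its type, of the $\sigma_j$-square of $u$. Each $j$ adds exactly $M$ at each node.

Let $D=\min(R^{2k-1},N)$. For $d\le D$, take $\sigma(d)=\sigma_j$ with the least $j\ge0$ such that $d\le R^{2j+1}$. Then $1/R\le d/\sigma(d)\le R$, so $\rho(d)\le2R$. Summing geometric series gives $\sum_d\rho(d)=O(kR)$. Now apply Lemma 5, taking the least $R$ with $R^{2k}\ge N$ for latency, and the least $R$ with $R^{2k-1}\ge N$ for congestion.

For the lower bounds, put $\eta=k+1-b$ and $\delta=\eta/(16k)$. Choose $R$ as follows.

- For latency, $R$ is the largest power of two with $R^{2k}\le N$.
- For congestion, $R$ is the largest power of two with $R^{2k-1}\le N$. In this case we also give the server link length $n$, which does not affect the throughput price.

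Assume $\delta R\ge1$. This holds for fixed $b$ and large $n$. It also holds under the last hypothesis of the theorem if $c_1$ is small.

Use the home test with $\Lambda=1$, and the tests $\tau_{d_j}$ with $d_j=R^{2j-1}$ and $t_j=\delta Rd_j$, for $1\le j\le k$. Put $r_0=0$ and $r_j=\lfloor2t_j\rfloor$. For a home $u$, let $U_0=\{u\}$, and let $U_j$ be the set of grid nodes within $r_j$ of $u$ but not within $r_{j-1}$. By (G2), the prefix of test $j$ fails to lie in $U_j$ only if it comes within $r_{j-1}$ of $u$ or contains $s$.

At most $(2r+1)(2r+1+t)$ nodes lie within $r$ of a walk of $t$ steps. For $j=1$ this count is at most $2t_1=2\delta d_1^2$. For $j\ge2$ we have $2r_{j-1}+1\le5t_{j-1}\le t_j$, so the count is at most
$$10\,t_{j-1}t_j=10\delta^2d_j^2\le2\delta d_j^2 .$$
For uniform $u$, the prefix thus comes within $r_{j-1}$ of $u$ with probability at most $2\delta$. In the latency case it contains $s$ with probability at most $25\delta^2\le2\delta$. In the congestion case it never contains $s$, since $t_k<n$.

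Fix an assignment for which these failure probabilities, summed over $j$ and averaged over contents, total at most $4k\delta=\eta/4$. This choice depends only on the route table.

Let $z_f(U)$ be the storage that a separate scheme devotes to $f$ in $U$. Since the contents are independent, $H(f\mid Z_U)\ge1-z_f(U)$. The sets $U_0,\dots,U_k$ are disjoint, and the mean storage per content is at most $b$. Summing (4) over $j=0,\dots,k$ shows that the latency per content is at least
$$k+1-b-\eta/4\ge\eta/2 .$$
By (G1) the reference latency is at most $2k/(\delta R)$ per content, so the latency price is at least $\eta^2R/(64k^2)$.

In the congestion case the link lengths sum to at most $3n$, so some link has load at least $\eta M/6$. The reference congestion is at most $kM/(\delta R)$, so the throughput price is at least $\eta^2R/(96k^2)$. For integer $b$ we have $\eta=1$, which gives the last claim. ∎

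We now drop the assumption that the demand is stationary and known. A *competitor* serves a finite request sequence, one request per step, starting from empty caches. It knows the whole sequence in advance. In each step the nodes may exchange arbitrary coded messages, whose sizes do not depend on the data, and the requester must decode its content. At the end of the step each node $v\ne s$ retains at most $M_v$. Loads are totals over the sequence.

**Theorem 4.** *Every network has a route table and an uncoded on-path caching rule with the following properties. Node $v$ keeps LRU lists of pieces, initially empty and of total size at most $8(\log n+3)M_v$. On every request sequence, the congestion is $O(\log n)$ times that of any competitor. The same holds for $\mathrm{lat}$, with a possibly different table.*

*Proof.* Fix a hierarchy. A cluster $S\not\ni s$ with $M(S)>0$ has *class* $\lceil\log M(S)\rceil$. Call a cluster $T\not\ni s$ *principal* if $M(T)=0$, or $s\in T^+$, or $T^+$ has a larger class than $T$.

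*Lists and hosts.* Let $T$ be principal of class $i$. Its subclusters of class $i$ are nested, because two disjoint ones would hold more than $2^i$ in total. Let $T_0$ be the smallest of them. For each type, $T$ has one LRU list of $K_T=2^{i+1}$ pieces, so that
$$2M(T)\le K_T<4M(T_0).$$
The type chooses the host of this list among the nodes $p\in T_0$ with $M_p\ge M(T_0)/(2n)$, in proportion to $M_p$. If $M(T)=0$, put $K_T=0$ and take any node of $T$ as host.

The eligible nodes hold at least half of $M(T_0)$, so $T$ uses at most $8M_p$ at node $p$. Eligibility implies $M_p\le2^i<4nM_p$, which allows at most $\log n+3$ classes. The principal clusters containing $p$ have distinct classes. This proves the memory bound.

*Routes.* A request from $v$ consults the lists of the principal clusters containing $v$, in increasing order, and then the server. It moves along shortest paths and stops at the first hit. The returning piece is inserted into every list that missed.

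The first host is $v$ itself, and the stop after the host of $T$ lies in $T^+$. The latter is immediate if $s\in T^+$ or $M(T^+)=0$. Otherwise the next principal cluster $T'$ has the class of $T^+$, so $T'_0\subseteq T^+$. A miss at $T$ therefore causes a move of length at most $\Delta(T^+)$.

*Misses.* The lists of $T$ see the same sequence of content names for all types, and it is a subsequence of the requests made in $T$. We claim that each of them misses at most $2y(\partial T)$ times, where $y$ is the competitor's load.

Suppose $K$ distinct contents are requested in $T$ during an interval of steps. They are determined by the competitor's caches in $T$ at the start of the interval and the messages entering $T$. At least $K-M(T)$ units therefore cross $\partial T$, and at least $K$ if the interval begins at the first step. Applied to single steps, this proves the claim when $M(T)=0$.

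Otherwise, cut the sequence seen by the list into phases, ending a phase as soon as it contains $K_T$ distinct names. LRU misses at most once per name in a phase. If no phase is complete, there are at most $y(\partial T)$ misses. If $j\ge1$ phases are complete, there are at most $(j+1)K_T$ misses, while
$$y(\partial T)\ge K_T+(j-1)K_T/2=(j+1)K_T/2 .$$
This proves the claim.

For principal $T$, let $a_T$ record the links of the move after a miss at $T$, averaged over types. Put $a_S=0$ for all other clusters. The load is at most twice (2), and Lemma 2 applies with $K=1$. ∎

The memory factor in Theorem 4 is nearly necessary. Draw requests independently from the planted demand in the proof of Theorem 3. For an uncoded path-wise policy that does not see future requests, the state before each request is a separate scheme, independent of that request. The lower bound therefore holds in expectation at every step, while the competitor pays only once to load the homes. Hence, on the grid, such a policy with memory factor $o(\log n/\log\log n)$ loses more than any fixed power of $\log n$ in throughput.

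## V. Discussion

The first example returns to the limited lifetimes studied in [1]. The second shows why our throughput bounds assume a single server.

*1) Example 1: how long a copy should live.* Suppose that requests are Poisson and that some reference scheme carries them with congestion at most 1. Use the congestion routes of Theorem 4, but replace the lists of each principal cluster $T$ by timers. A fetched piece is kept for the fixed time
$$\theta_T=\frac{M(T)}{c(\partial T)} .$$

Let $\lambda_f$ be the request rate for $f$ in $T$, and let $\phi_f$ be the fraction of $f$ that the reference scheme stores in $T$. Then $\sum_f\phi_f\le M(T)$ and $\sum_f\lambda_f(1-\phi_f)\le c(\partial T)$. If $M(T)>0$, the miss rate at $T$ is at most
$$\sum_f\min(\lambda_f,1/\theta_T)\le\sum_f\big(\lambda_f(1-\phi_f)+\phi_f/\theta_T\big)\le2c(\partial T).$$
If $M(T)=0$, it is at most $c(\partial T)$. The mean number of live pieces per type is $\theta_T$ times the miss rate, hence at most $2M(T)\le K_T$.

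The congestion is therefore $O(\log n)$, and the mean occupancy of node $v$ is $O(\log n)M_v$. These lifetimes depend only on the network, and they work for every feasible demand. Timers also treat contents independently. One can thus give each whole content a single random type, without splitting it, and keep the same bounds on each expected link load and each expected occupancy.

*2) Example 2: several servers.* Join a requester without a cache to $m$ servers by links of capacity 1, where server $i$ holds only $f_i$. Join it also to one cache of size 1 by a link of capacity $\sqrt m$. A reference scheme achieves congestion 1 when all contents are requested at rate 1, by using the servers. It also does so when a single $f_i$ is requested at rate $\sqrt m$, by using the cache.

Let $p_i$ be the weight of the walks for $f_i$ that reach the cache before server $i$. No other node has information about $f_i$. Each response must therefore carry its full weight from the first of these two nodes on its walk.

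If every $p_i\ge1/2$, the first demand gives congestion at least $\sqrt m/2$ on the cache link. Otherwise the second demand gives that congestion on some server link. The throughput price is thus at least $\sqrt m/2$ for every memory factor. A similar obstruction is known for oblivious routing in directed graphs [23].

## VI. Conclusion and Future Work

In an undirected network with one server and divisible contents, routes can be fixed without regard to the demand at a polylogarithmic loss. It suffices to add a small constant fraction of parities to a static placement, or to give LRU logarithmically more memory. A constant factor of extra memory does not suffice when contents are stored separately, even on the grid.

Several problems remain open. The bounds of Theorem 1, and the throughput bounds of Theorem 2, differ by logarithmic factors. We do not know whether the parities can be maintained cheaply while the placement changes, or how much of their gain survives when contents are cut into few pieces. Shared wireless channels, in which nodes overhear responses, lie outside our model.
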